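# THE PRICE OF NOT KNOWING THE PARTITION WHEN ONLY THE INCURRED LOSS IS OBSERVED

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each of $N$ steps a decision-maker observes a sample, takes one of $K$ decisions, and is told only the loss incurred. Samples and losses are arbitrary, except that the losses lie in $[0,1]$ and neither reacts to the decisions. Given a partition of the sample space, the decision-maker can match the best decision on every cell with total regret $O(\sum_B\sqrt{Kn_B})$, where $n_B$ counts the samples in $B$. We determine the price of not being given the partition. For fixed $K$ and partitions assembled from a known net of depth polylogarithmic in $N$, one rule attains all these bounds at once within a factor $2^{O(\sqrt{\log N})}$. A factor $2^{\Omega(\sqrt{\log N})}$ is unavoidable, already for two decisions and the dyadic net. For partitions of time into intervals, a polylogarithmic factor suffices.

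## CONTENTS

I. Introduction
II. The generic decision problem
III. The sequential compound decision problem
IV. The decision rule
V. The lower bound
VI. Final remarks

## I. INTRODUCTION

In the sequential compound decision problem, Nature fixes an arbitrary sequence of parameters $\theta_n$. The decision-maker observes a sample $X_n$ with law $\nu_{\theta_n}$, takes a decision $d_n$, and incurs a loss depending on $\theta_n$ and $d_n$. The aim is to do as well as the best fixed decision function.

Shubert [11] studied this problem when the laws and the loss function are unknown and only the incurred loss is reported. His rule runs through a net of countable partitions on a preassigned schedule and learns separately on each cell. His estimate of the learning error is proportional to $\sum_B\nu(B)^{1/2}$, where $\nu$ is the average law of the samples. He asked about the rate of convergence, expecting it to depend on the partitions.

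Suppose that the decision-maker is told which partition $\pi$ to use. Running a minimax bandit rule [14] on each cell gives total regret $O(\sqrt K\,W(\pi))$ against the decision functions constant on its cells, where

$$W(\pi)=\sum_{B\in\pi}\sqrt{n_B}$$

and $n_B$ is the number of samples in $B$. But a good partition is fine in some places and coarse in others, and choosing it requires the prior data that are lacking. We ask by what factor the bound must grow if one rule is to satisfy it for every $\pi$.

Earlier work on this question, and on its analogue for partitions of time, can be arranged by the information received after each step.

(a) *The losses of all decisions are reported.* The factor is then polylogarithmic, because the regret can be bounded on every cell separately [3], [6]. For time intervals, see also [4], [9].

(b) *Only the incurred loss is reported, and the partition is tied to changes in the mean losses.* Auer, Gajane and Ortner [2] adapt to an unknown number of changes. Suk and Kpotufe [12] obtain a sum of square roots over the phases between significant shifts.

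(c) *Only the incurred loss is reported, and the losses and the partition are arbitrary.* Separate bounds on all intervals are now impossible [4], as is adaptation to general nested classes of decision functions [7]. Following work of Qian and Wei [10], Zhang [13] recently obtained regret $O(\sqrt{kKN}\log^4N)$ for all partitions of time into $k$ intervals, with $k$ unknown.

Always $W(\pi)\le\sqrt{kN}$ for $k$ cells, and the gap can be a power of $N$. With $N^{1/4}$ cells of size $N^{1/2}$ and one large cell, the two quantities have orders $N^{1/2}$ and $N^{5/8}$.

We treat case (c) under the following assumptions.

(1) The decision-maker knows the $K$ decisions, the net of partitions, and the horizon $N$.

(2) The losses lie in $[0,1]$, and neither samples nor losses react to the decisions.

For fixed $K$ and depth polylogarithmic in $N$, we show that the factor is at most $2^{O(\sqrt{\log N})}$ (Theorem 1). For two decisions and the dyadic net of depth $\lceil\log N\rceil$, it is at least $2^{\Omega(\sqrt{\log N})}$ (Theorem 3). Thus the worst-case price exceeds every power of $\log N$ and is below every power of $N$. For time intervals it is polylogarithmic (Theorem 2), which replaces $\sqrt{kN}$ in [13] by the sum of the square roots of the interval lengths.

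The rule works as follows. A coarse learner suggests decisions. Probes of randomly chosen strength try to improve on its suggestions in smaller cells and record credit when they succeed. Once the credit in a region can pay for a closer inspection, all probes below that region are replaced by new ones that tend to be stronger. A discovery can thus spread from a small cell through all scales.

Paying for exploration by observable credit from local subroutines is the idea of [13]; see also [10]. The probe combines an unbalanced bandit rule, in the spirit of [5], with Neu's loss estimate [8]. What is new in the rule is the recursive local use of credit, together with a tail estimate that passes between scales with its exponent unchanged.

## II. THE GENERIC DECISION PROBLEM

We write $\log$ for the logarithm to base 2, and $C$ for absolute constants.

Let $(\Xi,\mathfrak X)$ be a measurable space. A *net* is a sequence $\mathcal B_0=\{\Xi\},\mathcal B_1,\ldots$ of countable measurable partitions, each refining its predecessor. For $h\ge1$, let $\Pi_h$ be the class of all partitions of $\Xi$ whose cells belong to $\mathcal B_0\cup\dots\cup\mathcal B_h$. Different cells may have different depths.

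Let $\{\nu_\theta:\theta\in\Theta\}$ be any family of probability measures on $\Xi$. Let $D=\{1,\ldots,K\}$ with $K\ge2$, and let $L(\theta,d)\in[0,1]$ be a random loss with mean $\bar L(\theta,d)$. For a finitely supported prior $\tau$, put $\nu_\tau=\int\nu_\theta\,d\tau$ and

$$\rho(\tau)=\inf_f\iint\bar L(\theta,f(x))\,d\nu_\theta(x)\,d\tau(\theta),\qquad
\rho_\pi(\tau)=\sum_{B\in\pi}\min_{d}\int\bar L(\theta,d)\nu_\theta(B)\,d\tau(\theta).$$

The infimum is over measurable $f:\Xi\to D$. Thus $\rho$ is the Bayes risk, and $\rho_\pi$ is the least risk of a decision function constant on the cells of $\pi$.

## III. THE SEQUENTIAL COMPOUND DECISION PROBLEM

Let $N\ge2$, and let $\theta_1,\ldots,\theta_N$ have empirical distribution $\tau_N$. The samples $X_n\sim\nu_{\theta_n}$ and the loss vectors $L_n(\theta_n,\cdot)$ are mutually independent, and independent of the decision-maker's randomization.

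Our upper bounds hold conditionally on the samples and losses. We therefore fix arbitrary $x_n\in\Xi$ and $\ell_n\in[0,1]^K$, and define

$$\operatorname{Reg}(\pi)=\mathbf E\sum_{n=1}^N\ell_n(d_n)-\sum_{B\in\pi}\min_d\sum_{n:\,x_n\in B}\ell_n(d).\tag{3.1}$$

For a partition of time we use the same notation with $x_n=n$.

The basic component of the rule is a *probe*. It has a parameter $0<\lambda\le(8K)^{-1/2}$ and is used on at most $1/(8K\lambda^2)$ steps. It keeps a credit, initially zero, and weights $q_1,\ldots,q_K$, initially $\lambda^2$. At each of its steps it receives a suggested decision $c_n$ and acts as follows.

1. Put $q_0=1-\sum_{d\ge1}q_d$ and draw $I\in\{0,\ldots,K\}$ with law $q$. Decide $d_n=c_n$ if $I=0$, and $d_n=I$ otherwise.

2. For each $d\in D$, multiply $q_d$ by $e^{\lambda\hat g_d}$, where
$$\hat g_d=\ell_n(d_n)\left(\frac{\mathbf 1\{I=0\}}{q_0}-\frac{\mathbf 1\{I=d\}}{q_d+\lambda}\right).$$

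3. If now $\sum_{d\ge1}q_d\ge1/4$, add $1/(8\lambda)$ to the credit and reset all weights to $\lambda^2$.

Notice that $q_0\ge3/4$, that $\lambda\hat g_d\le1/3$, and that no weight ever exceeds 1. We call $\ell_n(c_n)-\ell_n(d_n)$ the *saving* at step $n$.

**Lemma.** (a) *Let $Y=\text{credit}+\lambda^{-1}\sum_{d\ge1}q_d$. At each step of the probe, given the past and $c_n$, the expected increase of $Y$ is at most the expected saving plus $3K\lambda$.*

(b) *Let the steps and suggestions be fixed in advance, let $d\in D$, and let $\Lambda\ge2\ln(1/\lambda)$. With probability at least $1-e^{1-\Lambda}$, the sum over the probe's steps so far satisfies, at all times,*

$$\sum\bigl(\ell_n(c_n)-\ell_n(d)\bigr)\le8\Lambda\cdot\text{credit}+2\Lambda/\lambda.\tag{3.2}$$

**Proof.** Write $g_d=\ell_n(c_n)-\ell_n(d)$. Conditionally on the past,

$$q_d\mathbf E\hat g_d\le q_dg_d+\lambda,\qquad
\sum_{d\ge1}q_d\mathbf E\hat g_d^2\le K+\tfrac13.$$

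The expected saving is $\sum_dq_dg_d$. A reset lowers the total weight by at least $1/8$, so it does not increase $Y$. Now (a) follows from $e^z\le1+z+z^2$ for $z\le1$.

For (b), the inequalities $z/(1+z)\le\ln(1+z)$ and $e^{-z}\le1-z+z^2/2$, valid for $z\ge0$, give

$$q_de^{\lambda\ell_n(d)/(q_d+\lambda)}\le q_d+\lambda\ell_n(d),\qquad
q_0e^{-\lambda\ell_n(c_n)/q_0}\le q_0-\lambda\ell_n(c_n)+\lambda^2.$$

Hence $\mathbf Ee^{-\lambda\hat g_d}\le e^{-\lambda g_d+\lambda^2}$, and $\exp\sum(\lambda g_d-\lambda\hat g_d-\lambda^2)$ is a supermartingale. Since $\sum\lambda^2\le1$, the maximal inequality shows that, with the stated probability, $\lambda\sum g_d\le\lambda\sum\hat g_d+\Lambda$ at all times.

Between resets, $\lambda\sum\hat g_d$ grows by at most $\ln\lambda^{-2}\le\Lambda$. The number of resets is $8\lambda\cdot\text{credit}$. This proves (3.2). ∎

## IV. THE DECISION RULE

Let $r,b\ge2$ and $J\ge1$ be integers. A *block system* is a sequence of nested partitions of $\{1,\ldots,N\}$ into blocks of levels $J,J-1,\ldots,0$, with the following properties.

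- There is one block of level $J$.
- A block of level $j$ has at most $r^j$ steps and at most $b$ children, that is, sub-blocks of level $j-1$.
- The system is determined by the samples. At step $n$ the decision-maker knows which earlier steps share each block containing $n$.

Blocks of different levels are regarded as distinct even if they coincide as sets. Put

$$\sigma_j=\sqrt{8Kr^j},\qquad\Lambda=\ln(32KN)+J\ln(3br),\qquad\kappa=\Lambda(J+4b).\tag{4.1}$$

Every object defined below uses fresh randomization and is set up when first needed.

**Watches.** A watch of *range* $\sigma$ on a block $v$ of level $i$ consists of a watch of range $\sigma$ on each child of $v$, and a probe for $v$ with

$$1/\lambda=\sigma_i+U\sigma,\qquad U\text{ uniform on }[0,1].$$

Its credit is the total credit of all probes it has ever contained, at all levels. At the end of the first step at which this credit reaches $\kappa\sigma_i$, the watch *fires*: the watches on its children are replaced by new ones of range $\sigma_i$. Its own probe continues, and it never fires again.

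**Sessions.** A session on a block $u$ of level $j$ starts a watch of range $\sigma_j$ on each child of $u$. At each step $n\in u$ it acts as follows.

1. Draw a suggestion $c_n$ with probabilities $p_n(d)\propto\exp(-\sigma_j^{-1}\sum_t\hat\ell_t(d))$, summing over the earlier steps of the session.

2. Draw an independent label $V_n$, uniform on $\{0,\ldots,J\}$. If $V_n\ge j$, decide $c_n$. If $V_n=i<j$, hand the step and $c_n$ to the current probe of the level-$i$ block containing $n$.

3. Put
$$\hat\ell_n(d)=\frac{\ell_n(d)\mathbf 1\{V_n\ge j,\ c_n=d\}}{p_n(d)\,P(V_n\ge j)}.$$

When the total credit of its watches reaches $\kappa\sigma_j$, the session *ends*, and new sessions start on all children of $u$. The rule begins with a session on the block of level $J$.

With block systems specified in the proof, this rule has the following properties.

**Theorem 1.** *For every net and all $N,K,h$, there is a rule such that, for all fixed sequences $x_n\in\Xi$, $\ell_n\in[0,1]^K$ and every $\pi\in\Pi_h$,*

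$$\operatorname{Reg}(\pi)\le\Gamma\sum_{B\in\pi}\sqrt{Kn_B},\qquad
\Gamma=Ch^5(\log K)^2\,2^{4\sqrt{\log N}}.$$

**Theorem 2.** *For all $N,K$, there is a rule such that, for every fixed sequence $\ell_n\in[0,1]^K$ and every partition $\pi$ of $\{1,\ldots,N\}$ into intervals,*

$$\operatorname{Reg}(\pi)\le C\log^6(KN)\sum_{I\in\pi}\sqrt{K|I|}.$$

**Proof.** Let $a_n$ be the minimizing decision in (3.1) for the cell containing step $n$. Call a block *pure* if $a_n$ is constant on it, and *mixed* otherwise. Blocks of level 0 are pure. Expectations for a session are conditional on the history at its start.

*Step 1. Credit is backed by savings.* We show that a session of level $j$ satisfies

$$\mathbf E(\text{total saving})\ge\tfrac12\mathbf E(\text{credit})-\tfrac12\Lambda\sigma_j.\tag{4.2}$$

The quantity $Y$ in the Lemma starts at $K\lambda$ and dominates the credit. Charge each step of a probe $4K\lambda$. By part (a), the expected credit is at most the expected saving plus the expected charges.

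Each probe is created by a *launch*, meaning the start of the session or the firing of a watch. A launch at a block of level $i$ creates probes of levels $i'<i$ with

$$\mathbf E\lambda=\sigma_i^{-1}\ln(1+\sigma_i/\sigma_{i'})\le\Lambda/\sigma_i.$$

The labels assign each of the at most $r^i$ steps of the block to at most one of these probes. Their parameters are independent of the labels and of the occurrence of the launch. So the expected charge for the launch is at most $4Kr^i\Lambda/\sigma_i=\Lambda\sigma_i/2$.

A watch of level $i$ that fires has credit at least $\kappa\sigma_i$, and distinct watches of one level have no probe in common. The sum of $\sigma_i$ over all firings is therefore at most $J/\kappa$ times the credit of the session. Since $\kappa\ge\Lambda J$, we obtain (4.2).

*Step 2. Pure blocks.* The exponential-weights inequality used in [1] states that, for nonnegative $\hat\ell_n$, every $d$ and any number of steps,

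$$\sum_n\Bigl(\sum_ep_n(e)\hat\ell_n(e)-\hat\ell_n(d)\Bigr)
\le\sigma_j\ln K+\frac1{2\sigma_j}\sum_n\sum_ep_n(e)\hat\ell_n(e)^2.$$

Whether a step belongs to the session is determined before the step. Taking expectations over the session gives

$$\mathbf E\sum_n\bigl(\ell_n(c_n)-\ell_n(d)\bigr)
\le\sigma_j\ln K+\frac{K(J+1)r^j}{2\sigma_j}\le\Lambda\sigma_j.$$

By (4.2), a session on a pure block has expected regret against $(a_n)$ at most

$$2\Lambda\sigma_j-\tfrac12\kappa\sigma_jP(\text{the session ends}).$$

Since $2\Lambda b\sigma_{j-1}\le\kappa\sigma_j/2$, induction on $j$ shows that this session and all its successors together have expected regret at most

$$2\Lambda\sigma_j.\tag{4.3}$$

*Step 3. Mixed blocks.* For a block $v$ of level $i$ and a time interval $I$, put $\Phi(v,I)=0$ if $v$ is pure or misses $I$. Otherwise put

$$\Phi(v,I)=\sigma_i+\max_{I',I''}\sum_{v'\text{ child of }v}\bigl[\Phi(v',I')+\Phi(v',I'')\bigr],\tag{4.4}$$

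where $I',I''$ are disjoint, possibly empty, subintervals of $I$. This is nondecreasing in $I$. Write $\Phi(v)=\Phi(v,[1,N])$.

Consider a session on a mixed block $u$ of level $j$. Its labels and suggestions do not depend on the probes. Imagine them continued until time $N$, and condition on all of them. For a maximal pure block $v\subset u$ of level $i$, put

$$G_v(I)=\frac1{8\Lambda}\sum_{n\in v\cap I,\ V_n=i}\bigl(\ell_n(c_n)-\ell_n(a_n)\bigr),\qquad
\Psi_v(I)=\sigma_i.$$

For mixed $v$, let $G_v$ be the sum of $G_{v'}$ over its children, and let $\Psi_v(I)=2b\kappa\Phi(v,I)$. All these quantities are now deterministic. Put $\delta_i=(3b)^ie^{1-\Lambda}$.

Let a watch of range $\sigma\le\sigma_J$ start after time $s$ on a mixed or maximal pure block $v$ of level $i<j$, and let it run until $N$. We claim that

$$Z=\max_{t\ge s}\bigl[G_v(s,t]-\Psi_v(s,t]-\text{credit}(t)\bigr]$$

satisfies

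$$P(Z>z)\le e^{-z/\sigma}+\delta_i,\qquad z\ge0.\tag{4.5}$$

For pure $v$, part (b) of the Lemma applies, because $1/\lambda\le2\sigma_J$. It gives $Z\le U\sigma$ except with probability $\delta_0$, and (4.5) follows.

For mixed $v$ we use induction on the level. Let $t^*$ be the firing time, possibly infinite. Imagine the original watches on the children continued until $N$. Their variables $Z_{v'}$ are independent. Define the deterministic function

$$f(t)=\sum_{v'}\bigl[G_{v'}(s,t]-\Psi_{v'}(s,t]-\kappa\sigma_i\bigr]^+.$$

If $f$ ever exceeds $z$, let $t_z$ be the first such time, and let $z_{v'}$ be the summands at that time. If $t^*>t_z$, every child's credit at $t_z$ is below $\kappa\sigma_i$. Then $Z_{v'}>z_{v'}$ whenever $z_{v'}>0$. Hence

$$P\bigl(f(t)>z\text{ for some }t<t^*\bigr)
\le\prod_{v'}\min\{1,e^{-z_{v'}/\sigma}+\delta_{i-1}\}
\le e^{-z/\sigma}+b\delta_{i-1}.\tag{4.6}$$

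The replacement watches have range $\sigma_i$. Given the history up to $t^*$, their variables $Z$ are all at most $\Lambda\sigma_i$, except with probability $b(e^{-\Lambda}+\delta_{i-1})$.

Suppose that neither exceptional event occurs. For $t\ge t^*$, split $(s,t]$ into the steps before $t^*$, the step $t^*$, and the later steps. This gives

$$G_v(s,t]\le z+\text{credit}(t)+b(\kappa+\Lambda)\sigma_i+1
+\sum_{v'}\bigl[\Psi_{v'}(s,t^*-1]+\Psi_{v'}(t^*,t]\bigr].$$

Pure children contribute at most $2b\sigma_i$ to the last sum, and $b(\kappa+\Lambda+2)\sigma_i+1\le2b\kappa\sigma_i$. So (4.4) yields

$$G_v(s,t]\le z+\text{credit}(t)+\Psi_v(s,t].$$

For $t<t^*$ the same bound follows from $f(t)\le z$, and it is trivial if $v$ misses $(s,t]$. Since $2b\delta_{i-1}+be^{-\Lambda}\le\delta_i$, this proves (4.5).

Estimate (4.6) also holds for the session on $u$, with ending in place of firing. Take $\sigma=\sigma_j$ and $z=\Lambda\sigma_j$. Then the value of $G_u$ over the whole session is at most $2b\kappa\Phi(u)$, except with probability $\delta_j\le1/N$. It never exceeds $N$, so its expectation is at most $2b\kappa\Phi(u)+1$.

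Now remove the conditioning. Each step lies in exactly one maximal pure block. Its label is independent of $c_n$ and of whether the step belongs to the session. Therefore, over the session,

$$\mathbf E\sum_n\bigl(\ell_n(c_n)-\ell_n(a_n)\bigr)\le8\Lambda(J+1)\bigl(2b\kappa\Phi(u)+1\bigr).$$

Subtract the savings, using (4.2), and sum over the mixed blocks. Add (4.3) for the maximal pure blocks, each of which is the top block or one of the at most $b$ children of a mixed block. We obtain

$$\operatorname{Reg}(\pi)\le2\Lambda\sigma_J+C\Lambda Jb\kappa\sum_{u\text{ mixed}}\Phi(u).\tag{4.7}$$

In the remaining steps, $\sigma(v)$ denotes $\sigma_i$ for a block of level $i$, and $\Sigma=\sum_{v\text{ mixed}}\sigma(v)$.

*Step 4. Proof of Theorem 2.* Take $r=b=9$ and $J=\lceil\log_9N\rceil$. The blocks of level $j$ are consecutive intervals of length $9^j$, the last possibly shorter. We claim that

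$$\Phi(u,I)\le2\sum_v\sigma(v),$$

where $v$ ranges over the mixed blocks at or below $u$ that meet $I$. At most one block of each level meets both of two disjoint intervals. So, in an induction using (4.4), the blocks counted twice add at most $2\sum_{i<j}\sigma_i\le\sigma_j$ for $u$ of level $j$. This proves the claim, and gives $\sum_u\Phi(u)\le2J\Sigma$.

An interval of $\pi$ meets at most two mixed blocks of each level. By subadditivity of the square root, the sum of $\sqrt{|v|}$ over the mixed blocks of one level is at most $2W(\pi)$. For the last block we use $3^j\le3\sqrt N\le3W(\pi)$. Thus $\Sigma\le5J\sqrt{8K}\,W(\pi)$, and (4.7) is at most $C\Lambda^2J^4\sqrt K\,W(\pi)$. This proves Theorem 2.

*Step 5. Proof of Theorem 1.* Number the immediate subcells of each cell of the net in order of first visit, using $\lceil\log N\rceil$ binary digits. The *address* of step $n$ consists of the numbers of the $h$ successive cells containing $x_n$, followed by the digits of $n-1$. Addresses are distinct words of length $H=(h+1)\lceil\log N\rceil$. Take

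$$r=2^{\lceil\sqrt{\log N}\rceil+1},\qquad J=\lceil\log N/\log r\rceil,\qquad b=2rH.$$

Let $n_\alpha(t)$ count the steps up to $t$ whose address begins with the word $\alpha$. Let $\alpha_j(t)$ be the shortest prefix of the address of $t$ with $n_\alpha(t)\le r^j$. Two steps share a block of level $j$ if they have the same $(\alpha_j,\ldots,\alpha_J)$.

Such a block has at most $r^j$ steps, and $\alpha_J$ is always empty. To count children, consider a block of level $j+1$ with $\alpha_{j+1}=\alpha$ and last step $t$. Each value of $\alpha_j$ in it is either $\alpha$, or a one-digit extension of a word $\beta$ that begins with $\alpha$ and has $n_\beta(t)>r^j$. There are fewer than $r$ such $\beta$ of each length. Hence there are at most $b$ children, and we have a block system.

Call a word *split* if the steps with that prefix meet at least two cells of $\pi$. These steps then comprise all the steps of the cells they meet. Summing over each length separately gives

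$$\sum_{\alpha\text{ split}}\sqrt{n_\alpha(N)}\le HW(\pi).$$

The word $\alpha=\alpha_j$ of a mixed block of level $j$ is split. If it is nonempty, deleting its last digit gives a split word with count greater than $r^j$. For given $j\ge1$ and $\alpha$ there are at most $JH$ blocks, since the lengths of $\alpha_{j+1},\ldots,\alpha_J$ are nondecreasing along the steps with $\alpha_j=\alpha$. The empty word gives one block at each level. Summing geometric series in $j$, we get

$$\Sigma\le\sqrt{8K}\bigl(4JH^2W(\pi)+2\sqrt{rN}\bigr)\le CJH^2\sqrt{rK}\,W(\pi).$$

By (4.4), $\sum_u\Phi(u)\le J2^J\Sigma$. Since $\kappa\le5\Lambda b$, the bound (4.7) is at most

$$C\Lambda^2J^3H^4\,2^Jr^{5/2}\sqrt K\,W(\pi).$$

Finally, $2^Jr^{5/2}\le C2^{3.5\sqrt{\log N}}$ and $\Lambda^2\le Ch(\log K)^2(\log N)^2$. The powers of $\log N$ are absorbed by $C2^{0.5\sqrt{\log N}}$. This proves Theorem 1. ∎

**Corollary.** *In the compound problem of Section III, the rule of Theorem 1 satisfies, for every family, every loss in $[0,1]$ and every parameter sequence,*

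$$\mathbf E\frac1N\sum_{n=1}^NL_n(\theta_n,d_n)-\rho(\tau_N)
\le\inf_{\pi\in\Pi_h}\Bigl\{\rho_\pi(\tau_N)-\rho(\tau_N)+\Gamma\sqrt{K/N}\sum_{B\in\pi}\nu_{\tau_N}(B)^{1/2}\Bigr\}.$$

**Proof.** Take expectations in Theorem 1. Use $\mathbf E\min\le\min\mathbf E$ and $\mathbf E\sqrt{n_B}\le\sqrt{N\nu_{\tau_N}(B)}$. ∎

## V. THE LOWER BOUND

The factor $2^J$ above arises because a firing forces the cells below it to be learned again. We now show that a loss of this order is unavoidable. The construction hides a lasting advantage, on a set resembling a Cantor set of dimension one half, among imitations with shorter lives.

**Theorem 3.** *Let $K=2$, let $\Xi=[0,1)$, and let $\mathcal B_k$ consist of the dyadic intervals of length $2^{-k}$. For all sufficiently large $N$ and every rule, there are fixed sequences $x_n$, $\ell_n\in[0,1]^2$ and a partition $\pi\in\Pi_{\lceil\log N\rceil}$ with*

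$$\operatorname{Reg}(\pi)\ge2^{\frac15\sqrt{\log N}}\,W(\pi).$$

**Proof.** For a large integer $J$, put

$$m=2^{J-1},\qquad w=m^3,\qquad N_0=mw^{2J},\qquad M=5\log N_0=O(J^2).$$

We first construct a random game of length $N_0\le N$. The notation $o(1)$ refers to $J\to\infty$, uniformly over rules.

*Step 1. The construction.* Call the cells of $\mathcal B_{\lceil\log N\rceil}$ *leaves*. A *node of level $l$* is a dyadic interval of $w^{2l}$ leaves. For $l\ge1$ it consists of $w$ dyadic *groups*, each containing $w$ nodes of level $l-1$. The game takes place in one node of level $J$. It has $m$ *passes*, numbered $0,\ldots,m-1$, each visiting a fixed point of every leaf in a fixed order.

A random *pattern* on a leaf is a fair sign. A random pattern on a node of level $l\ge1$ consists of a uniformly chosen group and independent random patterns on its $w$ nodes. It assigns signs to $w^l$ leaves, and covers any given leaf of the node with probability $w^{-l}$.

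For each $j=1,\ldots,J$, each node of level $j$, and each window of passes $[k2^{j-1},(k+1)2^{j-1})$, draw $w$ independent patterns. We call these *clusters of height $j$*, and say that they are *alive* during the window. The patterns of level $l$ occurring in a cluster are its *pieces of level $l$*.

Let $S_n$ be the sum of the signs that the living clusters assign to the leaf visited at step $n$. Let $\bar S_n$ be its truncation to $[-M,M]$. The losses are

$$\ell_n(1)=\frac12,\qquad\ell_n(2)=\frac12-\frac{\bar S_n-1/2}{4M}.\tag{5.1}$$

They lie in $[0,1]$ and are drawn before play.

The number of triples (cluster, covered leaf, pass of its life) is

$$\sum_jm\,w^{2(J-j)}w^{j+1}\le2N_0.$$

So $2N_0$ also bounds $\sum_n|S_n|$ and the number of pieces of any one level.

The *$l$-skeleton* consists of all choices of groups at levels above $l$. Given it, the pieces of level $l$ are independent random patterns, independent also of the clusters of smaller height.

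Call level $l$ *crowded* if, in some pass, some node of level $l$ carries more than $M$ pieces of living clusters of height greater than $l$. This event depends only on the $l$-skeleton. Each count is a sum of independent indicators with mean at most $\sum_{j>l}w^{1-(j-l)}\le2$. It therefore exceeds $M$ with probability at most $e^22^{-M}$. There are at most $2N_0$ pairs of a node and a pass, so

$$P(\text{some level is crowded})\le\varepsilon:=15N_0^{-4}.\tag{5.2}$$

In particular, $\mathbf E\sum_n|S_n-\bar S_n|=o(1)$.

Call a use of decision 2 a *query*. Let $Q$ be the number of queries, and $Q_v$ the number in node $v$. We may fix the rule's randomization and let it see $S_n$ at each query. We shall prove

$$\mathbf E\sum_{\text{queries}}S_n\le\tfrac12\mathbf EQ+o(1).\tag{5.3}$$

*Step 2. Pieces are expensive to find.* A piece of level $l$ at node $v$ is *hit* during a period if, in that period, one of its leaves is queried or at least $w^l/2$ queries are made in $v$. Given the $l$-skeleton,

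$$P(\text{the piece is hit during the game})\le4w^{-l}\,\mathbf EQ_v.\tag{5.4}$$

This is clear for $l=0$. For $l\ge1$, condition on everything except this piece, and run the rule with the piece deleted. Let $q$ be the smaller of $w^l/2$ and the number of queries it then makes in $v$.

The true run agrees with this one until a leaf of the piece is queried. The piece covers one of the first $q$ queried leaves with probability at most $qw^{-l}\le1/2$. Hence $\mathbf EQ_v\ge q/2$. The probability of a hit is at most $qw^{-l}$ if $q<w^l/2$, and at most $1=2qw^{-l}$ otherwise. This proves (5.4).

Let $X_l$ count the pieces of level $l$, in clusters of height exactly $l+1$, that are hit during the game. Unless level $l$ is crowded, each node carries at most $mM$ pieces of these clusters in all. So

$$\mathbf EX_l\le4mMw^{-l}\mathbf EQ+2N_0\varepsilon.\tag{5.5}$$

*Step 3. Only early discoveries pay.* Consider a cluster of height $j$ whose last pass is $e-1$. For $l<j$, call a piece of level $l$ *early* if it is hit between the birth of the cluster and the beginning of pass $e-2^l$. Pieces of level $j-1$ are never early.

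The sign of a cluster at a leaf affects no observation until that leaf is queried during the cluster's life. Its contribution to the first such query therefore has mean zero. Further queries contribute at most $m$, and can occur only if the level-0 piece is early.

Let $Y_l$ count the early pieces of level $l$ whose parent piece is not early. Every early piece of level 0 lies in such a piece. Therefore

$$\mathbf E\sum_{\text{queries}}S_n\le m\sum_{l=0}^{J-2}w^l\,\mathbf EY_l.\tag{5.6}$$

*Step 4. An exchange argument.* Condition on the $(l+1)$-skeleton. Let $A$ be a piece of level $l+1$ at node $v$, in a cluster of height at least $l+2$ whose last pass is $e-1$. Put

$$T=[e-2^{l+1},\,e-2^l).$$

This window lies within the life of $A$. It is exactly the life of $w$ clusters $A_1,\ldots,A_w$ of height $l+1$ at $v$.

Let $F$ be the set of leaves of $v$ queried from the birth of $A$ until $T$ begins. Let $\mathcal E$ be the event that $A$ is not early. Let $Y(A)$ count the early pieces of level $l$ in $A$, and let $X(A_i)$ count the pieces of level $l$ in $A_i$ that are hit during the game.

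Exchanging the patterns of $A$ and $A_i$ preserves their joint law. If both avoid $F$, it also preserves every observation through the end of $T$. Indeed, before $T$ no query during the life of $A$ meets either pattern, and during $T$ both are alive and only their sum matters. The event $\mathcal E\cap\{A_i\text{ avoids }F\}$ is thus invariant under the exchange, and

$$\mathbf E\bigl[Y(A)\mathbf 1_{\mathcal E}\mathbf 1\{A_i\text{ avoids }F\}\bigr]\le\mathbf EX(A_i).\tag{5.7}$$

The $A_i$ are independent of $A$ and of the history before $T$. On $\mathcal E$ we have $|F|<w^{l+1}/2$, so each avoids $F$ with conditional probability at least $1/2$. By Hoeffding's inequality, at least $w/4$ of them do so, except with probability $e^{-w/8}$. Summing (5.7) over $i$, and using $Y(A)\le w$, gives

$$\mathbf E[Y(A)\mathbf 1_{\mathcal E}]\le\frac4w\sum_i\mathbf EX(A_i)+we^{-w/8}.$$

Unless level $l+1$ is crowded, each pair $(v,T)$ arises from at most $M$ pieces $A$. Summing over $A$ and removing the conditioning yields

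$$\mathbf EY_l\le\frac{4M}w\mathbf EX_l+2N_0(\varepsilon+e^{-w/8}).$$

Combining this with (5.5) and (5.6), we obtain

$$\mathbf E\sum_{\text{queries}}S_n\le\frac{16M^2m^2J}{w}\mathbf EQ+O\bigl(N_0^2(\varepsilon+e^{-w/8})\bigr).$$

The coefficient equals $16M^2J/m$, which tends to zero. So does the error term. This proves (5.3). By (5.1), no rule improves on the constant decision 1 by more than $o(1)$ in expectation.

*Step 5. The partition.* Fix one cluster of height $J$. It is alive in all $m$ passes. Consider the function that takes decision 2 on its positive leaves and decision 1 elsewhere. All other signs are independent of this cluster and have mean zero. So this function improves on the constant decision 1 by

$$\frac1{4M}\cdot\frac{w^J}2\cdot\frac m2-o(1)=\frac{\sqrt{mN_0}}{16M}-o(1)\tag{5.8}$$

in expectation.

It is constant on the cells of the following partition. Take the $w^J$ leaves of the cluster. At each of its $w^{J-l}$ nodes of level $l\ge1$, take also the dyadic intervals branching off the path from the node to its chosen group. These receive $mw^{2l}2^{-k}$ samples, for $k=1,\ldots,\log w$. Hence

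$$W(\pi)\le\sqrt m\,w^J\Bigl(1+J\sum_{k\ge1}2^{-k/2}\Bigr)\le4J\sqrt{N_0}.\tag{5.9}$$

For a given $N$, choose the largest $J$ with $N_0\le N$. Then $J\sim\sqrt{(\log N)/6}$. Play $s=\lfloor N/N_0\rfloor$ independent copies of the game in succession, on disjoint nodes. Put the remaining steps in one further leaf, with zero losses. There is room, since at most $N/m+1$ leaves are needed.

Inequality (5.3) applies to each copy given the earlier ones. By (5.8) and (5.9), some realization and its combined partition satisfy

$$\operatorname{Reg}(\pi)\ge\frac{s\sqrt{mN_0}}{32M},\qquad W(\pi)\le5sJ\sqrt{N_0}.$$

The ratio is at least

$$\frac{\sqrt m}{160MJ}=2^{(1/\sqrt{24}+o(1))\sqrt{\log N}}.$$

Since $1/\sqrt{24}>1/5$, Theorem 3 follows. ∎

## VI. FINAL REMARKS

The construction of Section V lies within the model of [11]. Let $\theta$ specify a leaf and a loss vector, and let $\nu_\theta$ be uniform on that leaf. The family is then finite and dominated, and the position of a sample within its leaf supplies only additional randomization. Thus the factor in Theorem 1 cannot be made polylogarithmic even for such families.

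Knowledge of the horizon can be dropped by restarting on epochs of length $2,4,8,\ldots$, at the cost of a further factor $O(\log N)$. The assumption that Nature does not react is essential: the lower bound of [7] excludes Theorem 2 against a reacting opponent when $K\ge3$.

We have not determined the constant multiplying $\sqrt{\log N}$ in the exponent. For two decisions and the dyadic net, our bounds place it between $1/5$ and $4$. The lower bound also relies on losses that change with time, and we do not determine the price when the parameters are independent and identically distributed.
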